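# Neighbourhood Correlation Ratios on Shrinking Windows: Sharp Rates and Simultaneous Bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neighbourhood correlation ratio of Doksum and Froda measures the explanatory power of $X$ for $Y$ on a window $[x-h,x+h]$. Their limit theorem concerns one fixed window. We let the window shrink and move. We assume that the regression is Hölder of order $s\in(1/4,1]$, that the design density and the conditional variance are bounded away from zero and infinity on the region studied, and that $X$ and the errors have sub-exponential tails. Windows cover at most half of the region. The minimax error is then of order
$$\min\{1,\ (nh^3)^{-1/2}+(n^{4s}h^{10s+2})^{-1/(4s+1)}\}.$$
When $nh^3\to\infty$, a uniform normal limit with standard error $O((nh^3)^{-1/2})$ is possible if and only if $n^{4s-1}h^{8s+1}\to\infty$. One ANOVA estimator, which does not use $s$, attains this limit. It also gives a band with asymptotically exact simultaneous coverage over all windows that exceed the threshold by a power of $\log n$, including windows where the regression is flat. For polynomially small windows the maximal width of the band has the optimal order.

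*Key words:* local R-squared, local ANOVA, minimax rate, quadratic functional, multiscale confidence band.

## 1. Introduction.

Let $\mu(x)=\mathbb E(Y|X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. Pearson's correlation ratio $\operatorname{Var}\mu(X)/\operatorname{Var}Y$ summarizes the strength of a regression in one number. Doksum and Froda, 1994, localized it to a window $I=[x-h,x+h]$ by setting
$$\eta_I^2=\frac{V}{V+\tau^2R},\tag{1.1}$$
where
$$V=\operatorname{Var}(\mu(X)|X\in I),\quad R=\mathbb E(\sigma^2(X)|X\in I),\quad \tau^2=S/\sigma_X^2,$$
$S=\operatorname{Var}(X|X\in I)$ and $\sigma_X^2=\operatorname{Var}X$. In smooth models $\eta_I^2$ tends, as $h\to0$, to the squared correlation curve $\rho^2(x)$ of Bjerve and Doksum, 1993. The main result of Doksum and Froda, their Proposition 6.4, states that a kernel estimator of $\eta_I^2$ is root-$n$ asymptotically normal when $I$ is fixed and $\mu$ is Lipschitz. (There is also a journal article, Doksum and Froda, 2000. Our comparisons refer to the report.)

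That result does not say how small the window may be. The question is delicate because $\tau^2$ is of order $h^2$, so errors in $V$ are magnified by $h^{-2}$. It gives no statement about the whole curve, or about a window chosen after seeing the data. Its limit also degenerates when $\mu$ is constant on $I$.

The global ratio, also known as the first order Sobol' index, is well understood. Efficient estimators are studied by Doksum and Samarov, 1995, Da Veiga and Gamboa, 2013, Klein and Rochet, 2023, and Dette and Han, 2026. The smoothness threshold $1/4$ for quadratic functionals goes back to Bickel and Ritov, 1988; see Shen et al., 2020, for variance estimation in regression. Huang and Chen, 2008, define a different local R-squared through local polynomial fits. Chaudhuri and Marron, 1999, and Dümbgen and Spokoiny, 2001, make inference over many locations and scales, for linear features of $\mu$. We know of no minimax theory or simultaneous band for (1.1).

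In this paper we provide both, under the Hölder, boundedness and tail assumptions of Section 3. Our main result, Proposition 3.4, is a finite sample normal approximation for many windows at once. It is studentized, it is uniform over the model, and it needs no lower bound on $\eta_I^2$. In Section 4 we deduce the exact range of windows in which a normal limit at rate $\sqrt{nh^3}$ is possible, the minimax rate for every window, and a band over a continuum of locations and widths. The first two results are sharp without logarithmic factors. The powers of $\log n$ in the conditions for the band are not optimized. Our estimator is not the kernel estimator of Doksum and Froda. For a fixed window it needs only their fourth moment conditions on the tails (Proposition 3.5).

Several tools are borrowed. The estimator is a local, heteroscedastic form of the bias-corrected correlation ratio of Kelley, 1935. Keeping both the linear and the quadratic term in a standard error is the idea of Cattaneo, Crump and Jansson, 2014, and Kline, Saggio and Sølvsten, 2020. Oversmoothed pilot estimates were used by Härdle and Marron, 1991. Our Gaussian approximation uses the smoothing method of Chernozhukov, Chetverikov and Kato, 2013. General results for high-dimensional, possibly degenerate U-statistics are due to Imai and Koike, 2025, and Cai and Hu, 2026; we prove directly the case we need. The lower bounds use the mixture method described in Ingster and Suslina, 2003.

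## 2. A Sample Version of the Local ANOVA Decomposition.

It is convenient to work with the odds
$$\theta=\frac{V}{\tau^2R},\qquad\text{so that}\qquad \eta_I^2=\frac{\theta}{1+\theta}.$$
We attach the subscript $I$ when several windows are in play.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $\ell=2h$, and split $I$ into $k$ bins $B$ of length $b=\ell/k$. Let $N$ and $n_B$ count the $X_i$ in $I$ and in $B$. Bars denote sample means, and $\sum_I$ is a sum over those $i$ with $X_i\in I$. Put
$$\widehat R=\frac1N\sum_B\frac{n_B}{n_B-1}\sum_{X_i\in B}(Y_i-\overline Y_B)^2,\qquad \widehat V=\frac1N\sum\nolimits_I(Y_i-\overline Y_I)^2-\widehat R.\tag{2.1}$$
Let $\widehat S$ and $\widehat\sigma_X^2$ be the sample variances of the $X_i$ in $I$ and of all the $X_i$, with divisors $N$ and $n$. Our estimators are
$$\widehat\tau^2=\frac{\widehat S}{\widehat\sigma_X^2},\qquad \widehat\theta=\frac{\widehat V}{\widehat\tau^2\widehat R},\qquad \widehat\eta_I^2=\frac{\widehat\theta}{1+\widehat\theta}.\tag{2.2}$$
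Like Kelley's statistic, they can be negative. Undefined statistics, for example when some $n_B<2$, may be given any fixed value.

## 3. Estimation. Normal Approximation over Many Windows.

We rescale the region of interest to $[0,1]$; the support of $X$ may be larger. A *window* is a closed subinterval of $[0,1]$ of length $0<\ell\le1/2$. Fix $s\in(1/4,1]$ and $K\ge2$, and let $\epsilon=Y-\mu(X)$. The model $\mathcal P$ consists of all laws that satisfy the following conditions.

**Assumptions.**

1) $X$ has a density $f$ with $1/K\le f\le K$ on $[0,1]$, and $\|X\|_q\le Kq$ for all $q\ge2$;
2) for $x\in[0,1]$, $\sigma^2(x)\ge1/K$ and $\mathbb E(|\epsilon|^q|X=x)\le(Kq)^q$ for all $q\ge2$;
3) $|\mu(x)-\mu(x')|\le K|x-x'|^s$ on $[0,1]$.

Neither $f$ nor $\sigma^2$ need be continuous. Throughout, $n\ge3$. The letters $c,C,n_0$ denote positive constants depending only on $s$, $K$ and the confidence level, and $\asymp$ means equality up to such constants. The letter $A$ denotes an absolute constant. All of these may change from line to line.

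We write $W=O_*(a)$ if $\|W\|_q\le Cq^Aa$ for all $q\ge2$. Such a bound holds *on* an event $E$ if it holds for $W1_E$. Define
$$m=n\ell^3,\qquad k_*=(n\ell^{2s+1})^{2/(4s+1)},\qquad \Delta_I=\max\Big\{\frac1k,\ \frac{k_*}k,\ \frac{k\log n}{n\ell}\Big\}.\tag{3.1}$$
Thus $\Delta_I$ is small when the bins are numerous, narrow enough to control the bias, and well filled.

Let $P_I=P(X\in I)$, $P_B=P(X\in B)$, $x_I=\mathbb E(X|X\in I)$ and $g=\mu-\mathbb E(Y|X\in I)$. The linear and quadratic parts of the estimation error are given by
$$\psi(Z)=1_I(X)\Big\{g(X)^2+2g(X)\epsilon-\frac{V\epsilon^2}{R}-V\Big(\frac{(X-x_I)^2}{S}-1\Big)\Big\}+P_IV\Big(\frac{(X-\mathbb EX)^2}{\sigma_X^2}-1\Big),\tag{3.2}$$
$$\kappa(Z,Z')=2\epsilon\epsilon'\sum_B\frac{1_B(X)1_B(X')}{nP_B}.$$
Set
$$Q=\sum_{i<j}\kappa(Z_i,Z_j),\qquad U=\sum_i\psi(Z_i)+Q,\qquad w^2=\operatorname{Var}U.$$
Note that $\mathbb E\psi=0$, and that $\kappa$ has mean zero in each argument. The proofs of all lemmas and propositions are in the Appendix.

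**Lemma 3.1.** *Let $\Delta_I^{1/8}\le\delta\le1$ and $n\ge n_0$. Then $w^2\asymp m\theta+k$ and $U=O_*(w)$. There is an event $E_I$, with $P(E_I^c)\le4ke^{-cnb}+C/(n\ell)$, on which $N\widehat\tau^2\widehat R\asymp m$ and*
$$N\widehat\tau^2\widehat R\,(\widehat\theta-\theta)=U+O_*(\delta w).\tag{3.3}$$

Now take a deterministic list of $p$ windows, each with its own number of bins. A window may appear several times with different values of $k$. Let
$$\Delta=\max_I\Delta_I,\qquad \delta=\Delta^{1/8},\qquad \Lambda=\log(ep).$$
Let $\Sigma$ be the correlation matrix of $(U_I)$, and let $G\sim\mathcal N(0,\Sigma)$. Below, $\mathcal R$ ranges over the closed, possibly unbounded, rectangles of $\mathbb R^p$.

**Lemma 3.2.** *If $\delta\le1$ and $n\ge n_0$, then*
$$\sup_{\mathcal R}\big|P\big((U_I/w_I)_I\in\mathcal R\big)-P(G\in\mathcal R)\big|\le C\Lambda^A\delta^{1/4}.$$

**Standard errors.**

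Split $I$ a second time, into $\tilde k=\lceil k^{3/4}\rceil$ equal bins. For $X_i\in I$, let $\widetilde Y_i$ be the mean response in the coarse bin containing $X_i$, and put $\tilde g_i=\widetilde Y_i-\overline Y_I$ and $\tilde\epsilon_i=Y_i-\widetilde Y_i$. Define $\widehat\psi_i$ by evaluating (3.2) at $X_i$, with
$$(g(X),\epsilon,V,R,S,x_I,P_I,\mathbb EX,\sigma_X^2)\quad\text{replaced by}\quad(\tilde g_i,\tilde\epsilon_i,\widehat V,\widehat R,\widehat S,\overline X_I,N/n,\overline X,\widehat\sigma_X^2).$$
Let $\widehat\kappa_{ij}=2\tilde\epsilon_i\tilde\epsilon_j/(n_B-1)$ if $X_i$ and $X_j$ lie in the same fine bin $B$, and $\widehat\kappa_{ij}=0$ otherwise. Collect these numbers in the vector $\widehat u_I=((\widehat\psi_i)_i,(\widehat\kappa_{ij})_{i<j})$, with Euclidean norm $|\widehat u_I|$. Set
$$\widehat{\rm se}_I=\frac{|\widehat u_I|}{N\widehat\tau^2\widehat R},\qquad T_I=\frac{\widehat\theta_I-\theta_I}{\widehat{\rm se}_I}.$$
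Let $\xi$ be a standard normal vector, independent of the data and common to all windows. Let $\widehat q$ be the $1-\alpha$ quantile, given the data, of $\max_I|\langle\xi,\widehat u_I\rangle|/|\widehat u_I|$.

**Lemma 3.3.** *If $\delta\le1$ and $n\ge n_0$, then on $E_I\cap E_J$,*
$$\langle\widehat u_I,\widehat u_J\rangle/(w_Iw_J)=\Sigma_{IJ}+O_*(\delta).$$

The three lemmas lead to our main result.

**Proposition 3.4.** *Let $\zeta=C\Lambda^A\Delta^{1/48}$. For every law in $\mathcal P$ and every list of $p$ windows:*

*a) $\sup_{\mathcal R}|P((T_I)_I\in\mathcal R)-P(G\in\mathcal R)|\le\zeta$;*

*b) for every real $t$, $\ |P(\max_I|T_I|\le\widehat q+t)-(1-\alpha)|\le\zeta+C|t|\sqrt\Lambda$;*

*c) with probability at least $1-\zeta$, $\ \widehat{\rm se}_I\asymp\sqrt{m_I\theta_I+k_I}\,/m_I$ for all $I$.*

For one window, $T_I$ is therefore asymptotically standard normal, uniformly over $\mathcal P$, as soon as $\Delta_I\to0$. This includes $\theta_I=0$. By b), the intervals $\widehat\theta_I\pm\widehat q\,\widehat{\rm se}_I$ retain their coverage when the window and $k$ are selected from the list using the data. One such selection maximizes $\widehat\eta_I^2$ over $k$, in analogy with the bandwidth rule of Doksum and Froda.

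For a fixed window the tail assumptions can be relaxed. We record this for comparison with their theorem; the argument is standard.

**Proposition 3.5.** *Fix $I$ and a law with $\mathbb EX^4+\mathbb EY^4<\infty$ and $R>0$. Suppose that, on $I$, $\sigma^2$ is bounded, $f$ is bounded away from zero, and $\mu$ is Hölder of order $s>1/4$. If $k\log n/n\to0$ and $nk^{-4s}\to0$, then*
$$\sqrt n(\widehat\eta_I^2-\eta_I^2)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \frac{\mathbb E\psi^2}{P_I^2\tau^4R^2(1+\theta)^4}\Big).$$

## 4. Choice of the Window. Optimal Rates and Bands.

Define
$$\lambda=n^{4s-1}\ell^{8s+1}=(m/k_*)^{4s+1},\qquad k^\circ=\big\lceil\min\{m,\ n\ell e^{-\sqrt{\log n}}\}\big\rceil .$$
The rule $k^\circ$ involves neither $s$ nor $K$.

**Proposition 4.1.** *Let $I=I_n$ be windows with $m\to\infty$. The following are equivalent:*

*a) $\lambda\to\infty$;*

*b) there are estimators $\check\eta^2$, standard errors $\check e>0$ and a constant $M$ such that, uniformly over $\mathcal P$,*
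$$(\check\eta^2-\eta_I^2)/\check e\xrightarrow{\mathcal L}\mathcal N(0,1)\qquad\text{and}\qquad P(\check e>Mm^{-1/2})\to0.$$

*Under a), one can take (2.2) with $k=k^\circ$ and $\check e=\widehat{\rm se}_I/(1+\widehat\theta)^2$.*

**Proposition 4.2.** *For $n\ge n_0$ and every window,*
$$\inf_{\check\eta^2}\sup_{\mathcal P}\mathbb E|\check\eta^2-\eta_I^2|\asymp\min\{1,r_n\},\qquad r_n=(n\ell^3)^{-1/2}+(n^{4s}\ell^{10s+2})^{-1/(4s+1)}.$$

There are thus two critical widths. Uniformly consistent estimation is possible exactly when $h\gg n^{-2s/(5s+1)}$. The normal limit of Proposition 4.1 requires $h\gg n^{-(4s-1)/(8s+1)}$. In the Lipschitz case both widths equal $n^{-1/3}$. For $s=1/2$ they are $n^{-2/7}$ and $n^{-1/5}$.

To treat a continuum of windows, move the ends of each window inward to the nearest multiples of $n^{-2}$. Compute $k$, $\widehat\theta_I$, $\widehat{\rm se}_I$ and $\widehat q$ from the resulting finite list, and set
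$$\mathcal C_I=\big\{t/(1+t):\ t\ge0,\ |t-\widehat\theta_I|\le\widehat q\,\widehat{\rm se}_I\big\}.$$

**Proposition 4.3.** *There is an absolute constant $A_1$ with the following property. Let $\mathcal W_n$ be a nonempty deterministic set of windows, and suppose either that*

*i) $\lambda\ge(\log n)^{A_1}$ on $\mathcal W_n$, and $k=k^\circ$; or that*

*ii) $m\ge1$ on $\mathcal W_n$, and $k=\lceil k_*(\log n)^{A_1}\rceil$.*

*Then*
$$\sup_{\mathcal P}\big|P(\eta_I^2\in\mathcal C_I\text{ for all }I\in\mathcal W_n)-(1-\alpha)\big|\to0.$$
*With probability tending to one uniformly over $\mathcal P$, every $\mathcal C_I$ has length at most $C\sqrt{\log n/m}$ in case i), and at most $C(\log n)^{(A_1+1)/2}r_n$ in case ii).*

The next result shows that the order of the maximal length in case i) cannot be improved when $\ell$ is at most a negative power of $n$.

**Proposition 4.4.** *Let $\alpha<1/2$, $\ell\to0$ and $m\ge\log(1/\ell)$. Suppose a band covers $\eta_I^2$ simultaneously for all windows of length $\ell$, with probability at least $1-\alpha-o(1)$ uniformly over $\mathcal P$. Then, under some fixed law in $\mathcal P$ and with probability at least $1-2\alpha-o(1)$, one of its intervals has length at least $c\sqrt{\log(1/\ell)/m}$.*

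## 5. Examples.

**Example 5.1** Fix a law in $\mathcal P$ and a point $x\in(0,1)$ at which $\mu'(x)\ne0$ exists and $f$ and $\sigma^2$ are continuous. Let $h\to0$, $\Delta_I\to0$ and $k=o(m)$; such a $k$ exists whenever $\lambda\to\infty$. By (6.3) below, the term $2g\epsilon$ dominates $U$, and $w^2\sim4nP_IV\sigma^2(x)$. Moreover $P_I\sim2hf(x)$, $\tau^2\sim h^2/(3\sigma_X^2)$ and $\eta_I^2\to\rho^2(x)$. Lemmas 3.1 and 3.2 and the delta method give
$$\sqrt{nh^3}\,(\widehat\eta_I^2-\eta_I^2)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \frac{6\sigma_X^2\,\rho^2(x)\{1-\rho^2(x)\}^3}{f(x)}\Big).$$

**Example 5.2** Let $Y=(X-1/2)^2+\epsilon$, with $X$ uniform on $[0,1]$ and $\epsilon$ independent $\mathcal N(0,1)$. At $x=1/2$ we have $\theta=h^2/45$. Take $h=n^{-a}$ with $0<a<1/3$, and $k=k^\circ$. Then $m\theta=o(k)$, so the quadratic term $Q$ dominates $U$, and the variance of the linear term alone is of too small an order. The band of Proposition 4.3 covers such turning points together with the points of Example 5.1.

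## 6. Appendix.

We use three moment bounds.

(M1) By the Minkowski and Hölder inequalities, $O_*$ bounds can be added and multiplied. If each of at most $4p^2$ variables is $O_*(a)$, their largest absolute value has expectation at most $C\Lambda^Aa$ (take $q=2\Lambda$).

(M2) Let the $W_i$ be independent, with $\sum_i\mathbb E|W_i|^q\le(Cq^A)^qv\,a^{q-2}$ for all $q\ge2$. Rosenthal's inequality gives $\sum_i(W_i-\mathbb EW_i)=O_*(\sqrt v+a)$.

(M3) Condition on the design, and consider indices with $X_i\in[0,1]$. Then
$$\sum_i a_i\epsilon_i=O_*\Big(\big(\sum a_i^2\big)^{1/2}\Big),\qquad \sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j=O_*\Big(\big(\sum a_{ij}^2\big)^{1/2}\Big).$$
This follows by applying, once or twice, Burkholder's inequality $\|\sum d_i\|_q\le q(\sum\|d_i\|_q^2)^{1/2}$ for martingale differences.

Write $\nu=nP_I$. The assumptions give $\nu\asymp n\ell$, $P_B\asymp b$, $S\asymp\ell^2$, $R\asymp\sigma_X^2\asymp1$ and $\nu V\asymp m\theta$. Also $|g|\le K\ell^s$ on $I$. If $\Delta_I^{1/8}\le\delta\le1$, then
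$$k^{-1}\le\delta^8,\qquad nb\ge\delta^{-8}\log n,\qquad n\ell b^{2s}=\sqrt k\,(k_*/k)^{2s+1/2}\le\delta^8\sqrt k.\tag{6.1}$$
By (M2), $n_B-nP_B=O_*(\sqrt{nb})$ and $N-\nu=O_*(\sqrt\nu)$.

**Proof of Lemma 3.1.** We first find the order of $w$. Since $g$ and $V$ are bounded, (3.2) gives
$$n\mathbb E|\psi|^q\le(Cq^2)^q\,\nu V,\qquad q\ge2.\tag{6.2}$$
With $\|g\|_\infty=\sup_I|g|$, it also gives
$$\|\psi-2g\epsilon1_I\|_2\le C\|g\|_\infty\sqrt{P_IV}.\tag{6.3}$$
Now $\|2g\epsilon1_I\|_2^2\ge4P_IV/K$. Hence $\mathbb E\psi^2\ge cP_IV$ whenever $\|g\|_\infty$ is below a small constant $c_0$.

If $\|g\|_\infty\ge c_0$, Assumption 3 shows that $\ell\ge c$ and that $|g|\ge c_0/2$ on a subinterval of length $c$. So $P_IV\ge c$. On $[0,1]\setminus I$, a set of measure at least $1/2$, $\psi$ equals $P_IV$ times a quadratic in $X$ with leading coefficient $\sigma_X^{-2}\ge c$. Therefore $\mathbb E\psi^2\ge c(P_IV)^2\ge cP_IV$ in this case too.

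The two parts of $U$ are uncorrelated, and
$$\operatorname{Var}Q=2n(n-1)\sum_B\big(\mathbb E\epsilon^21_B(X)\big)^2/(nP_B)^2\asymp k.$$
Thus $w^2\asymp\nu V+k$. In particular $w^2\le C\nu$ and $1/w\le C\delta$. By (M3), $Q=O_*(\sqrt k)$. Together with (6.2) and (M2), this gives $U=O_*(w)$.

Let $E'$ be the event that every bin of both partitions contains between half and twice its expected number of points. Chernoff's bound gives $P(E'^c)\le4ke^{-cnb}$. On $E'$ we have $n_B\ge2$ for $n\ge n_0$. We now work on $E'$.

We can write $N\widehat R=Y^{\mathsf T}WY$, where $W$ is block diagonal over the bins, with diagonal entries $1$ and off-diagonal entries $-1/(n_B-1)$. The matrix $W$ has norm at most $2$ and annihilates vectors that are constant on bins. Let $d_i$ be $\mu(X_i)$ minus its sample mean over the bin, so that $|d_i|\le Kb^s$. Then
$$N\widehat R=\sum\nolimits_I\epsilon_i^2-\widehat Q+r,\tag{6.4}$$
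where
$$\widehat Q=\sum_B\frac1{n_B-1}\sum_{i\ne j}\epsilon_i\epsilon_j1_B(X_i)1_B(X_j),\qquad r=2d^{\mathsf T}W\epsilon+d^{\mathsf T}Wd.$$
By (M3) and (6.1), $r=O_*(1+\nu b^{2s})=O_*(\delta\sqrt k)$. Also
$$n_B\Big|\frac1{n_B-1}-\frac1{nP_B}\Big|\le\frac{2|n_B-1-nP_B|}{nP_B}=O_*((nb)^{-1/2}),$$
so (M3) gives $\widehat Q-Q=O_*(\delta\sqrt k)$.

Centring a sum of squares at a sample mean, in place of the true mean, changes it by $O_*(1)$ in each of the following identities. From (2.1) and (6.4) we obtain
$$\begin{aligned}
N(\widehat V-V)&=\sum\nolimits_I\{g(X_i)^2-V+2g(X_i)\epsilon_i\}+Q+O_*(\delta\sqrt k),\\
N(\widehat R/R-1)&=\sum\nolimits_I(\epsilon_i^2/R-1)+O_*(\sqrt k),\\
N(\widehat S/S-1)&=\sum\nolimits_I\{(X_i-x_I)^2/S-1\}+O_*(1),\\
n(\widehat\sigma_X^2/\sigma_X^2-1)&=\sum\nolimits_i\{(X_i-\mathbb EX)^2/\sigma_X^2-1\}+O_*(1).
\end{aligned}\tag{6.5}$$
By (M2), $\widehat V-V$ and the relative errors $e_R,e_S,e_X$ of $\widehat R,\widehat S,\widehat\sigma_X^2$ are all $O_*(\nu^{-1/2})$.

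Let $E_I$ be the part of $E'$ on which $|e_R|,|e_S|,|e_X|\le1/2$. Chebyshev's inequality gives the bound on $P(E_I^c)$. On $E_I$ we have $N\widehat\tau^2\widehat R\asymp m$, and
$$N\widehat\tau^2\widehat R(\widehat\theta-\theta)=N(\widehat V-V)-NV\Big(\frac{\widehat\tau^2\widehat R}{\tau^2R}-1\Big)=N(\widehat V-V)-NV(e_R+e_S-e_X)+O_*(1).$$
Insert (6.5), and note that replacing $N/n$ by $P_I$ in the term $NVe_X$ costs $O_*(1)$. The result is $U+O_*(\delta\sqrt k+V\sqrt k)$. Finally, $V\sqrt k\le C\sqrt{\nu V}\,(nb)^{-1/2}\le C\delta w$. □

**Proof of Lemma 3.2.** Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. Write $(U_I/w_I)_I=\sum_iD_i$, with martingale differences
$$w_ID_{iI}=\psi_I(Z_i)+2\epsilon_i\sum_B\frac{1_B(X_i)M_B}{nP_B},\qquad M_B=\sum_{j<i}\epsilon_j1_B(X_j)=O_*(\sqrt{nb}).$$
By (6.2),
$$n\mathbb E(|w_ID_{iI}|^q|\mathcal F_{i-1})\le(Cq^2)^q\Big\{\nu V+n\sum_BP_B\Big|\frac{M_B}{nP_B}\Big|^q\Big\}.$$
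Since $\nu(nb)^{-q/2}\le Ck$ for $q\ge2$, it follows that
$$n\mathbb E|D_{iI}|^q\le(Cq^A)^q\delta^{q-2},\qquad n\mathbb E(|D_{iI}|^3|\mathcal F_{i-1})=O_*(\delta).\tag{6.6}$$

Next let $\Omega_i=\mathbb E(D_iD_i^{\mathsf T}|\mathcal F_{i-1})$. We claim that, entry by entry,
$$\Omega_i-\mathbb E\Omega_i=O_*(\delta/n).\tag{6.7}$$
Let $B$ and $B'$ run over the bins of $I$ and $J$. The quantity $w_Iw_J\Omega_i(I,J)$ is the sum of a constant, the term $2\sum_{B'}a_{B'}M_{B'}$, the same term with $I$ and $J$ exchanged, and $4\sum_{B,B'}a_{BB'}M_BM_{B'}$. Here
$$a_{B'}=\frac{\mathbb E[\psi_I\epsilon1_{B'}(X)]}{nP_{B'}},\qquad a_{BB'}=\frac{\mathbb E[\epsilon^21_{B\cap B'}(X)]}{n^2P_BP_{B'}}.$$
By Cauchy–Schwarz, $\sum a_{B'}^2\,nP_{B'}\le C\mathbb E\psi_I^2/n\le Cw_I^2/n^2$. So (M3) gives $\sum a_{B'}M_{B'}=O_*(w_I/n)$.

For the last term, observe that $\max a_{BB'}\le C/n$ and
$$\sum_{B,B'}a_{BB'}^2\,nP_B\,nP_{B'}\le\frac C{n^2}\sum_{B,B'}\frac{P(X\in B\cap B')}{P_B}\le\frac{Ck_I}{n^2}.$$
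Expand $M_BM_{B'}$. The products $\epsilon_j\epsilon_{j'}$ with $j\ne j'$ contribute a centred term, which is $O_*(\sqrt{k_I}/n)$ by (M3). The squares $\epsilon_j^2$ contribute a sum of independent variables. It is within $O_*(\sqrt{k_I}/n)$ of its mean by (M2), because $nP(X\in B\cap B')\le C\,nP_B\,nP_{B'}$. Dividing by $w_Iw_J$ proves (6.7).

We now apply Lindeberg's method. Append to each vector its negative, so that rectangles become sets $\{z\le y\}$ in $\mathbb R^{2p}$. For $\gamma\ge1$ let $\beta=\gamma\log(2p)$ and
$$\varphi(z)=\chi\Big(\gamma\beta^{-1}\log\sum_je^{\beta(z_j-y_j)}\Big).$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $1\{z\le y\}\le\varphi(z)\le1\{z\le y+2/\gamma\}$. Differentiation (see Chernozhukov, Chetverikov and Kato, 2013, Appendix A) gives functions $\Gamma_{jj'j''}$ such that
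$$\sum|\partial_{jj'}\varphi|\le C\beta^2,\qquad |\partial_{jj'j''}\varphi(z+v)|\le\Gamma_{jj'j''}(z)\ \text{ if }\beta|v|_\infty\le1,\qquad \sum\Gamma_{jj'j''}\le C\beta^3.$$
We also use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017). For a centred Gaussian vector $G$ in $\mathbb R^{2p}$ with unit variances, it states that
$$P(G\le y+t)-P(G\le y)\le Ct\sqrt\Lambda,\qquad t>0.\tag{6.8}$$

Let the $G_i\sim\mathcal N(0,\mathbb E\Omega_i)$ be independent of each other and of the data, so that $\sum G_i$ has the law of $G$. Put $H_i=\sum_{j<i}D_j+\sum_{j>i}G_j$. Then
$$\mathbb E\varphi\Big(\sum D_i\Big)-\mathbb E\varphi(G)=\sum_i\mathbb E\{\varphi(H_i+D_i)-\varphi(H_i+G_i)\}.$$
Expand each term around $H_i$.

- The first order terms have mean zero.
- The second order terms total at most $C\beta^2\sum_i\mathbb E|\Omega_i-\mathbb E\Omega_i|_\infty\le C\beta^2\Lambda^A\delta$, by (6.7) and (M1).
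- The coordinates of $G_i$ have variance at most $C/n$. The Gaussian remainders therefore total at most $C\beta^3\Lambda^{3/2}n^{-1/2}\le C\beta^3\Lambda^{3/2}\delta$.
- On $\{\beta|D_i|_\infty\le1\}$, condition on $\mathcal F_{i-1}$ and the $G_j$, which fixes $\Gamma(H_i)$. By Hölder's inequality and (6.6), these remainders total at most $C\beta^3\sum_i\mathbb E\max_I\mathbb E(|D_{iI}|^3|\mathcal F_{i-1})\le C\beta^3\Lambda^A\delta$.
- On the complementary events, for any $q\ge3$, the remainders total at most $C\sum_{i,I}\mathbb E|\beta D_{iI}|^q\le p\,(C\beta q^A)^q\delta^{q-2}$.

Take $\gamma=\delta^{-1/4}$ and $q=\Lambda+3$. We may assume $C\beta q^A\delta\le1/e$, since otherwise the lemma is trivial. The last bound is then at most $(C\beta q^A)^3\delta$. With (6.8), the total error is at most $C\Lambda^A(\gamma^3\delta+\gamma^{-1})$. □

**Proof of Lemma 3.3.** Let $u_I=((\psi_I(Z_i))_i,(\kappa_I(Z_i,Z_j))_{i<j})$. Then $\mathbb E\langle u_I,u_J\rangle=w_Iw_J\Sigma_{IJ}$. By Cauchy–Schwarz it suffices to prove
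$$\langle u_I,u_J\rangle-\mathbb E\langle u_I,u_J\rangle=O_*(\delta w_Iw_J),\tag{6.9}$$
$$|\widehat u_I-u_I|=O_*(\delta w_I)\quad\text{on }E_I.\tag{6.10}$$

By (6.2), $n\mathbb E|\psi_I\psi_J|^q\le(Cq^A)^qw_Iw_J$. So the linear coordinates contribute $O_*(\sqrt{w_Iw_J})$ to (6.9), by (M2), and this is small enough. The quadratic coordinates give
$$\sum_{B,B'}\frac2{nP_B\,nP_{B'}}\Big\{\Big(\sum_{X_i\in B\cap B'}\epsilon_i^2\Big)^2-\sum_{X_i\in B\cap B'}\epsilon_i^4\Big\}.$$
Suppose $b_I\le b_J$. By (M2), each expression in braces is within $O_*((nb_I)^{3/2})$ of its mean. Since $|I\cap J|\le\sqrt{\ell_I\ell_J}$, the number of nonempty sets $B\cap B'$ is at most
$$C(|I\cap J|/b_I+1)\le C\sqrt{k_Ik_Jb_J/b_I}.$$
The total fluctuation is thus $O_*(\sqrt{k_Ik_J}\,(nb_J)^{-1/2})$, which proves (6.9).

For (6.10), put $e=\delta w/\sqrt\nu$, so that $c\nu^{-1/2}\le e\le C\delta$. Let $\tilde b=\ell/\tilde k$ and $a_i=|\widetilde Y_i-\mu(X_i)|$. Given a design in $E'$, (M3) shows that $a_i=O_*(\tilde b^s+(n\tilde b)^{-1/2})$. This is $O_*(e)$, because by (6.1)
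$$\nu\Big(\tilde b^{2s}+\frac1{n\tilde b}\Big)\le C\big\{\delta^8\sqrt k\,(k/\tilde k)^{2s}+\tilde k\big\}\le C(\delta^8k+k^{3/4})\le C\delta^2w^2.$$
Let $a$ be the sum of the absolute values of
$$\widehat V-V,\quad \overline Y_I-\mathbb E(Y|X\in I),\quad (\overline X_I-x_I)/\ell,\quad \overline X-\mathbb EX,\quad N/\nu-1,\quad e_R,\ e_S,\ e_X.$$
On $E_I$ we have $a=O_*(\nu^{-1/2})=O_*(e)$. Comparing (3.2) with its estimate term by term gives
$$|\widehat\psi_i-\psi(Z_i)|\le C(1+a)^4\big\{(1+a_i+|\epsilon_i|)^4(a+a_i)1_I(X_i)+P_I(1+|X_i|)^4a\big\}.$$
Square and sum over $i$. Take the factors involving $a$ out by Hölder's inequality, and bound the sums over $I$ conditionally on the design. The result is $O_*(\nu e^2)=O_*(\delta^2w^2)$.

For a pair of points in a bin $B$,
$$|\widehat\kappa_{ij}-\kappa(Z_i,Z_j)|\le\frac C{nb}\Big\{(a_i+a_j)(|\epsilon_i|+|\epsilon_j|+a_i+a_j)+|\epsilon_i\epsilon_j|\frac{|n_B-1-nP_B|}{nP_B}\Big\}.$$
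Each bin contains at most $C(nb)^2$ pairs. The sum of squares is therefore $O_*(k\{e^2+(nb)^{-1}\})=O_*(\delta^2w^2)$. □

**Proof of Proposition 3.4.** We may assume that $\Lambda^A\delta^{1/6}$ is below a small constant, with $A\ge1$, since otherwise $\zeta\ge1$. Then $n\ge n_0$ by (6.1).

The probability that $E'$ fails for some window is at most $4pn\exp(-c\delta^{-8}\log n)\le\delta$. Apply (M1) and Markov's inequality to $e_R,e_S,e_X$, to $U_I/w_I$, and to the remainders in Lemmas 3.1 and 3.3. With probability at least $1-C\Lambda^A\delta^{1/4}$, the following hold simultaneously:

- all the events $E_I$ occur;
- the remainder in (3.3) is at most $\delta^{1/2}w_I$, and the remainder in Lemma 3.3 is at most $\delta^{1/2}$;
- $\max_I|U_I/w_I|\le\delta^{-1/4}$.

On this event $|\widehat u_I|/w_I=1+O(\delta^{1/2})$, which gives c). Also $\max_I|T_I-U_I/w_I|\le C\delta^{1/4}$. So a) follows from Lemma 3.2 and (6.8).

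On the same event, the conditional covariance matrix $\widehat\Sigma$ of $(\langle\xi,\widehat u_I\rangle/|\widehat u_I|)_I$ satisfies $|\widehat\Sigma-\Sigma|_\infty\le C\delta^{1/2}$. Gaussian interpolation shows that the expectations of $\varphi$ under the two normal laws differ by at most $C\beta^2|\widehat\Sigma-\Sigma|_\infty$. Take $\gamma=\delta^{-1/6}$ and use (6.8). If $F$ is the distribution function of $\max_I|G_I|$, we get
$$|F(\widehat q)-(1-\alpha)|\le C\Lambda^A\delta^{1/6}.$$
Thus, on this event, $\widehat q$ lies between two deterministic quantiles of $F$ whose levels are within $C\Lambda^A\delta^{1/6}$ of $1-\alpha$. Applying a) and (6.8) at these two quantiles proves b). □

**Proof of Proposition 3.5.** Since $nb/\log n\to\infty$, all $n_B\ge2$ with probability tending to one, and then (6.4) holds. Given the design, $\operatorname{Var}\widehat Q\le Ck=o(n)$. Also $r=O_P(nb^{2s}+\sqrt n\,b^s)=o_P(\sqrt n)$. Hence (6.5) holds with $Q$ deleted and all remainders $o_P(\sqrt n)$. The summands have finite variance, so the central limit theorem and the delta method apply. □

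The lower bounds rest on two families of alternatives. Let $P_0$ be the law with $X$ uniform on $[0,1]$ and $Y=X+\epsilon$, where $\epsilon$ is independent $\mathcal N(0,1)$. Under $P_0$, $\theta=1/12$ on every window. The alternatives change only the regression function. Write $\mathrm{TV}$ for total variation distance, and note that increasing $\theta$ from $1/12$ by $d\le1$ increases $\eta^2$ by at least $d/3$.

**Lemma 6.1.** *a) Let $k\le n\ell$ and $0<d\le\min\{1,\ \sqrt k/m,\ c_1k_*^{2s+1/2}k^{-2s}/m\}$, where $c_1$ is a small constant. There is a mixture $\overline P$ of $n$-fold products of laws in $\mathcal P$, each with $\theta_I=1/12+d$, such that $\mathrm{TV}(\overline P,P_0^n)\le Cmd/\sqrt k$.*

*b) Let $I_1,\dots,I_L$ be windows of length $\ell$ with disjoint interiors, and let $0<d\le c_1$. There are laws $P_j\in\mathcal P$, with $\theta_{I_j}(P_j)\ge1/12+cd$, such that $\overline P=L^{-1}\sum_jP_j^n$ satisfies $\chi^2(\overline P,P_0^n)\le L^{-1}(e^{Cmd^2}-1)$.*

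**Proof.** If $v$ and $v'$ are added to the regression function, the two likelihood ratios have inner product $(\int_0^1e^{vv'})^n$ under $P_0^n$.

a) Fix a Lipschitz function $\phi$, vanishing outside $[0,1]$, with $\int\phi=\int t\phi(t)\,dt=0$ and $\int\phi^2=1$. Let $t_1,\dots,t_k$ be the left ends of the bins, and let $a^2=d\ell^2$. For independent uniform signs $\omega_j$, put
$$v_\omega(x)=a\sum_j\omega_j\phi((x-t_j)/b).$$
Its Hölder constant is at most $Cab^{-s}$. This is at most $1$, since $k_*^{2s+1/2}/m=\ell^{2s-2}$. So the perturbed law is in $\mathcal P$. It has $V=\ell^2/12+a^2$, $R=1$ and $\tau^2=\ell^2$, so $\theta_I=1/12+d$. Moreover
$$\int_0^1 e^{v_\omega v_{\omega'}}\le1+ba^2\sum_j\omega_j\omega_j'+C\ell a^4.$$
Using $n\ell a^2=md$ and $k\le n\ell$, we obtain
$$1+\chi^2(\overline P,P_0^n)\le e^{Cn\ell a^4}\cosh(nba^2)^k\le e^{C(md)^2/k}.$$
The bound on $\mathrm{TV}$ follows because $md\le\sqrt k$.

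b) Take a Lipschitz $\phi$, vanishing outside $[0,1]$, with $\int\phi=0$ and $\int t\phi(t)\,dt>0$. Let $v_j(x)=d\ell\,\phi((x-t_j)/\ell)$, where $t_j$ is the left end of $I_j$. Its Lipschitz constant is at most $Cd\le1$, and
$$\theta_{I_j}(P_j)=\frac1{12}+2d\int t\phi(t)\,dt+d^2\int\phi^2.$$
The inner product of the likelihood ratios is $1$ for distinct indices, and at most $e^{Cmd^2}$ for equal indices. □

In the remaining proofs we use that $\lambda\ge1$ implies $m\ge1$, since $\lambda=m^{4s-1}\ell^{4-4s}$. When $m\ge1$,
$$k_*\ge1,\qquad n\ell\ge n^{2/3},\qquad k_*/(n\ell)\le n^{-(4s-1)/(4s+1)}.\tag{6.11}$$
Consequently, for $k=k^\circ$, $\lambda\ge1$ and $n\ge n_0$,
$$k\le2m,\qquad \Delta_I\le\lambda^{-1/5}+Ce^{-\sqrt{\log n}}\log n.\tag{6.12}$$

**Proof of Proposition 4.1.** Assume a), and take $k=k^\circ$. By (6.12) and Proposition 3.4, $T_I$ is uniformly asymptotically standard normal, and $\widehat{\rm se}_I/(1+\theta)\le Cm^{-1/2}$ with probability tending to one. Hence $(1+\widehat\theta)/(1+\theta)\to1$ in probability, uniformly over $\mathcal P$. Now b) follows from the identity
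$$(\widehat\eta_I^2-\eta_I^2)/\check e=T_I(1+\widehat\theta)/(1+\theta).$$

Conversely, assume b), and suppose that $\lambda$ is bounded along a subsequence. Along it, $\ell\to0$ and $k_*\ge c_0m$ for some $c_0>0$. Fix $L\ge1$ and put
$$k=\lceil Lm\rceil,\qquad \gamma=\min\{1,\ c_1c_0^{2s+1/2}(2L)^{-2s}\},\qquad d=\gamma m^{-1/2}.$$
For large $n$, Lemma 6.1a) applies and gives $\mathrm{TV}(\overline P,P_0^n)\le C\gamma/\sqrt L$.

Let $\eta_1^2$ be the common value of $\eta_I^2$ under the components of $\overline P$. Uniform normality gives $\overline P(\check\eta^2\le\eta_1^2)\to1/2$. Under $P_0$, the true value is at most $\eta_1^2-d/3$, so
$$\liminf P_0^n(\check\eta^2\le\eta_1^2)\ge\Phi(\gamma/(3M)).$$
Therefore $\Phi(\gamma/(3M))-1/2\le C\gamma/\sqrt L$. Since $\gamma\le1$, the left side is at least $\gamma$ times a positive constant depending only on $M$. This is a contradiction for large $L$. □

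**Proof of Proposition 4.2.** Note that $r_n=m^{-1/2}+\sqrt{k_*}/m$. The upper bound is trivial if $m<1$. If $m\ge1$, take $k=\lceil k_*\rceil$. By (6.11), $\Delta_I\le1$ and $nb\ge n^c$ for $n\ge n_0$.

Use the estimator $\widehat\theta_+/(1+\widehat\theta_+)$, where $\widehat\theta_+=\max(\widehat\theta,0)$. Its error is at most $\min\{1,|\widehat\theta-\theta|/(1+\theta)\}$. By Lemma 3.1 with $\delta=1$, its risk is at most
$$\frac{C\sqrt{m\theta+k}}{m(1+\theta)}+P(E_I^c)\le Cr_n.$$

For the lower bound, apply Lemma 6.1b) with $L=1$ and $d=c\min(1,m^{-1/2})$. If $m\ge1$, also apply Lemma 6.1a) with $k=\lceil k_*\rceil$ and $d=c\min(1,\sqrt{k_*}/m)$. For small $c$, in both cases $\mathrm{TV}\le1/2$, and the values of $\eta_I^2$ differ by at least a constant multiple of $d$. Le Cam's two-point inequality, applied to $P_0^n$ and $\overline P$, completes the proof. □

**Proof of Proposition 4.3.** In both cases $\ell\ge n^{-1/3}$, so rounding changes lengths by a factor $1+o(1)$. The rounded list has $p\le(n^2+1)^2$. By (6.11) and (6.12), it has $\Delta\le C(\log n)^{-A_1/5}$. Hence $\zeta\to0$ if $A_1$ is large enough.

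Let $I'$ be the rounded version of $I$. The conditional laws of $X$ given $I$ and given $I'$ differ by at most $Cn^{-2}/\ell$ in total variation. So $V$, $R$ and $S/\ell^2$ change by at most a constant times this amount, and
$$|\theta_I-\theta_{I'}|\le Cn^{-2}\ell^{-3}=C/(nm).$$
On the event of Proposition 3.4c), $\widehat{\rm se}_{I'}\ge c/m$. On that event, simultaneous coverage is implied by $\max|T_{I'}|\le\widehat q-C/n$, and it implies $\max|T_{I'}|\le\widehat q+C/n$. The coverage statement follows from Proposition 3.4b).

A union bound gives $\widehat q\le C\sqrt{\log n}$. By Proposition 3.4a), $\max|T_{I'}|\le C\sqrt{\log n}$ with probability tending to one. Every point of $\mathcal C_I$ is then within
$$\frac{(\widehat q+|T_{I'}|)\,\widehat{\rm se}_{I'}}{1+\theta_{I'}}\le C\sqrt{\log n}\,\Big(\frac1{\sqrt m}+\frac{\sqrt k}m\Big)$$
of $\eta_{I'}^2$. Inserting the two choices of $k$ gives the stated lengths. □

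**Proof of Proposition 4.4.** Apply Lemma 6.1b) with $L=\lfloor1/\ell\rfloor$ and $d=c\sqrt{\log(1/\ell)/m}$. For small $c$, $\mathrm{TV}(\overline P,P_0^n)\to0$.

Consider the event that, for some $j$, the interval at $I_j$ contains $\eta_{I_j}^2(P_j)$. It has probability at least $1-\alpha-o(1)$ under $\overline P$, and hence also under $P_0^n$. Under $P_0^n$, all the intervals contain the true value $1/13$ with probability at least $1-\alpha-o(1)$. When both events occur, some interval has length at least a constant multiple of $d$. □
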